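\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\Prob}{\mathop{\mathbf{Prob}}\nolimits}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sparse Recovery, Sections of the $\ell_1$ Ball and the Exact Cost of Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compressed Sensing, Euclidean Sections, Linear Programming, Fine-Grained Complexity.}
\subjclass[2020]{94A12, 90C05, 68Q17}

\begin{abstract}
When the nullspace of a matrix with $n$ columns cuts the $\ell_1$ ball in a section of radius $S^{-1/2}$, conic relaxations certify a sparse recovery threshold of $\sqrt S$. For every $C>0$ and all large $S$, we certify $C\sqrt S$ in time $n^{\lceil C^2\rceil+1}$, up to a polynomial in the number of rows and the bit length. We prove that no algorithm has a smaller exponent, for any $C$, unless the Strong Exponential Time Hypothesis fails.
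\end{abstract}
\maketitle

\section{Introduction}
Let $A\in\reals^{m\times n}$ have a nontrivial nullspace, and suppose that a sparse signal $u\in\reals^n$ is known only through $Au$. The usual decoder is the linear program
\begin{equation}\label{eq:l1}
\begin{array}{ll}
\mbox{minimize} & \|x\|_1\\
\mbox{subject to} & Ax=Au.
\end{array}
\end{equation}
Its performance is controlled by the Euclidean radius of a section of the $\ell_1$ ball. We write this radius and the associated \emph{threshold} as
\[
R(A)=\max\{\|x\|_2:\ Ax=0,\ \|x\|_1\le 1\},\qquad S=R(A)^{-2}.
\]
Problem~\eqref{eq:l1} recovers every $u$ with $\Card(u)<S/4$ \citep{KT07}, but $S$ is hard to compute. \citet{dA11} gave linear and semidefinite relaxations which always prove that the threshold is at least $\sqrt S$, and left open the possibility of a better bound. Below, we improve his guarantee by an arbitrary constant factor and determine, conditionally, the exact power of $n$ that each factor costs.

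\section{Recovery certificates}
This section defines what it means to certify a threshold and states the main result.

\subsection{Nullspace ratios}
For $1\le r\le n$, let
\[
\alpha_r=\max\{\|x_T\|_1:\ Ax=0,\ \|x\|_1\le1,\ |T|=r\}.
\]
These constants were studied by \citet{JN11} and \citet{dAEG11}. If $\alpha_j<1/2$, then every $u$ with $\Card(u)\le j$ is the unique solution of~\eqref{eq:l1}. Indeed, if $T$ is the support of $u$ and $x\neq0$ is in the nullspace, then $\|u+x\|_1\ge\|u\|_1-\|x_T\|_1+\|x_{T^c}\|_1>\|u\|_1$. In this notation, the guarantee of \citet[\S4]{dA11} reads
\begin{equation}\label{eq:old}
R(A)\le\sqrt{SDP(A)}\le\sqrt{\alpha_1}\le S^{-1/4},
\end{equation}
where $SDP(A)$ is the value of his semidefinite relaxation.

\subsection{Gain and running time}
A \emph{certifier} is an algorithm which reads a rational matrix $A$ and returns a number $\hat S$. We require it to be valid in at least one of two senses.
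\begin{itemize}
\item[(D)] \emph{Diameter.} For every $A$, we have $\hat S\le S$.
\item[(R)] \emph{Recovery.} For every $A$, each $u$ with $\Card(u)<\hat S/2$ is the unique solution of~\eqref{eq:l1}.
\end{itemize}
The certifier has \emph{gain} $C$ if there is a function $S_0(n)=n^{o(1)}$, for instance a constant, such that $\hat S\ge C\sqrt S$ whenever $S\ge S_0(n)$. It has \emph{exponent} $\kappa$ if it runs in time $O(n^\kappa(m\ell)^{O(1)})$, where $\ell\ge\log_2n$ bounds the bit length of the entries of $A$. Every polynomial time certifier has some exponent, and~\eqref{eq:old} yields gain one.

The Strong Exponential Time Hypothesis (SETH) of \citet{IP01} asserts that for each $\eta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\eta)N})$.

\begin{theorem}\label{th:main}
Let $C>0$.
\begin{enumerate}
\item[(i)] There is a certifier, valid in both senses, with gain $C$ and exponent $\lceil C^2\rceil+1$.
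\item[(ii)] If SETH holds, every certifier with gain $C$, valid in either sense, has exponent at least $\lceil C^2\rceil+1$.
\end{enumerate}
\end{theorem}

The cost is thus a step function of the gain. All gains in $(0,1]$ cost $n^2$, all gains in $(1,\sqrt2]$ cost $n^3$, and so on. In particular, the constant in~\eqref{eq:old} is optimal among algorithms of exponent below three, and can be improved at exponent three. Part (i) is elementary and is proved in Section~\ref{s:lp}. The main work is part (ii), in Sections~\ref{s:hard} and~\ref{s:comp}. Corollary~\ref{cor:w1} also rules out unbounded gains in polynomial time, under the weaker hypothesis $\mathrm{FPT}\ne\mathrm{W}[1]$.

Exact computation of the nullspace constants is NP-hard \citep{TP14}. The closest worst case result we know is due to \citet{Bh26}, who excludes approximating $R(A)$ within a factor $2^{\log^{1-\eps}n}$ in polynomial time, unless NP has randomized quasipolynomial algorithms. That result does not locate the certifiable threshold as a function of $S$. Under SETH, Theorem~\ref{th:main} excludes every factor $n^{o(1)}$, since such an approximation would have all gains at once.

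Tradeoffs between time and sparsity have been studied for random matrices. \citet{DKWB21} give evidence, through lower bounds for low degree polynomials, that certifying restricted isometry of order $k$ takes time $n^{\tilde\Omega(k^2/m)}$, and \citet{GHR24} give subexponential certificates for random Euclidean sections. In both cases the exponent is specified up to logarithmic factors. Theorem~\ref{th:main} concerns arbitrary matrices and arbitrary algorithms, and gives the exponent exactly.

Part (ii) is conditional, and its matrices have far fewer rows than columns. It makes no claim about algorithms designed only for the proportional regime $S\asymp n$. For $n=2m$, \citet{dA11} proves an unconditional limit of order $\sqrt m$ for his own relaxation.

\section{Linear programming bounds}\label{s:lp}
We first extend the outer inequalities in~\eqref{eq:old} to all the constants $\alpha_r$.

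\begin{lemma}\label{lem:alpha}
If $1\le r\le n$ and $\alpha_1\le1/r$, then
\[
R(A)\le\sqrt{\alpha_r/r}\le(rS)^{-1/4}.
\]
\end{lemma}
\begin{proof}
Let $x_1\ge\dots\ge x_n\ge0$ be the sorted magnitudes of a nullspace vector of unit $\ell_1$ norm. Since $x_1\le 1/r$,
\[
\sum_{i=1}^n x_i^2\le x_r\sum_{i=1}^nx_i+\sum_{i=1}^rx_i(x_i-x_r)
\le x_r+\frac1r\sum_{i=1}^r(x_i-x_r)=\frac1r\sum_{i=1}^rx_i\le\frac{\alpha_r}{r}.
\]
The second inequality of the lemma follows from $\alpha_r\le\sqrt r\,R(A)$, by Cauchy--Schwarz.
\end{proof}

Taking $r=\lceil C^2\rceil$ in the next result proves Theorem~\ref{th:main}(i).

\begin{proposition}\label{prop:alg}
Fix $r\ge1$. Return $\hat S=r/\alpha_r$ if $\alpha_1<1/(2r)$, and $\hat S=1$ otherwise. This certifier is valid in both senses, has exponent $r+1$, and satisfies $\hat S\ge\sqrt{rS}$ when $S>4r^2$.
\end{proposition}
\begin{proof}
The output $1$ is always valid. Suppose $\alpha_1<1/(2r)$, which forces $n>2r$ and holds whenever $S>4r^2$. Lemma~\ref{lem:alpha} gives $\sqrt{rS}\le\hat S\le S$. Let $j<\hat S/2$. If $j\le r$, then $\alpha_j\le r\alpha_1<1/2$. If $j>r$, then $\alpha_j\le j\alpha_r/r<1/2$, because the average of the $j$ largest magnitudes is nonincreasing in $j$. This proves (R).

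By duality, $\alpha_r=\max_v\min_y\|v-A^Ty\|_\infty$, where $v$ ranges over the $O(n^r)$ vectors in $\{-1,0,1\}^n$ with $r$ nonzero entries. Each inner problem is a linear program with $m+1$ variables and $2n$ inequalities. The ellipsoid method solves it exactly with $(m\ell)^{O(1)}$ operations and calls to a separation oracle \citep[Th.\,6.4.9]{GLS88}. Each call scans the inequalities, in time $n(m\ell)^{O(1)}$. The constant $\alpha_1$ is computed in the same way.
\end{proof}

Bounding $\alpha_j$ by enumerating small supports is the pick-$l$ method of \citet{CX13}, and \citet{KZ14} use a similar enumeration for restricted isometry. The rest of the paper shows that, under SETH, no other method has a better gain at the same exponent.

\section{Hard sections}\label{s:hard}
We now build matrices whose threshold is either at most about $k$, or about $k^2/r$, depending on the answer to a search problem. Constant factors matter here, both in these thresholds and in $\log n$.

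\subsection{Mixtures of constraint systems}
Fix integers $r\ge0$, $L\ge1$, $s\ge w\ge1$, and a field $\F$ whose size $q$ is a power of two. Let $\Sigma$ be the space of polynomials in $\F[X,Y]$ of degree at most $r$ in $X$ and less than $L$ in $Y$. Its dimension is $D=(r+1)L$. An \emph{assignment} is an element $z\in\Sigma^s$.

Below, $c$ ranges over the subsets of $\{1,\dots,s\}$ of size $w$. A \emph{constraint system} $v$ specifies a set $\mathcal P_{v,c}\subset\Sigma^c$ for each $c$, and $z$ \emph{satisfies} $v$ if $z_c\in\mathcal P_{v,c}$ for all $c$. A \emph{mixture} consists of a finite family $V$ of constraint systems, a finite nonempty set $\Lambda$ of labels, and a rational probability distribution $\nu_\lambda$ on $V$ for each label. Its \emph{value} is
\[
\max_{z\in\Sigma^s,\ \lambda\in\Lambda}\ \nu_\lambda\{v\in V:\ z\mbox{ satisfies }v\}.
\]

\begin{proposition}\label{prop:red}
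Let $1/\eps\ge4$ be an integer. There is a $k_0\ge1/\eps$, computable from $r,L,\eps$, with the following property. Let $k\ge k_0$ be an integer, set
\[
\theta=k^{-3r-12},\qquad K=\lfloor k^2/(r+\eps)\rfloor,\qquad U=s^w|V|\,q^{s+D(w+1)},
\]
and suppose $q\ge s^w/\theta$. Every mixture can be turned into a matrix $A$ with
\[
n=O\big(k^3(q^{(L+r)s}+|\Lambda|U)\big),\qquad m=O\big(k^9(U+\log^2n)\big),
\]
such that:
\begin{enumerate}
\item[(a)] if the value is $1$, some nullspace vector has $k$ entries equal to one and $\ell_1$ norm at most $(1+2\eps)k$;
\item[(b)] if the value is at most $\theta$, then $S=K$.
\end{enumerate}
If $\ell\ge\log_2n$ bounds the bit length of the numbers $\nu_\lambda(v)$, then $A$ has entries of bit length $O(\ell)$ and is built in time $n(kU\ell)^{O(1)}$. The implied constants are absolute.
\end{proposition}

The proof occupies the rest of this section. The main coordinates form $k$ tables, each holding a projection of $z$, and any $r+1$ projections determine $z$. Auxiliary coordinates hold a label and a short hash of $z$. In case (b), they prevent large entries in $r+1$ tables from being supported by a common assignment. The projections also overlap in pairs. This lets us charge large entries to the $\ell_1$ mass of the tables themselves, which is what gives the sharp constant.

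Signed combinations of local assignments with consistent marginals are the superassignments of \citet{DKRS03}. Encoding vector valued variables by all their linear combinations follows the use of Hadamard codes by \citet{Lin21}.

\subsection{Building the matrix}
Let $\Sigma'$ be the space of polynomials in $\F[Y]$ of degree less than $L+r$. Fix $I\subset\F$ with $|I|=k$. For $a\in I$, restriction to a line defines a linear map
\[
\pi_a:\Sigma\to\Sigma',\qquad(\pi_ap)(Y)=p(aY+a^2,Y),
\]
which we apply coordinatewise to assignments. Any two of these lines meet, and for all $a,b\in I$,
\begin{equation}\label{eq:meet}
(\pi_ap)(-a-b)=p(-ab,-a-b)=(\pi_bp)(-a-b).
\end{equation}
For $\beta\in\F^s$ and $z\in\Sigma^s$, write $\ip z\beta=\sum_i\beta_iz_i$, and similarly for $u\in(\Sigma')^s$. Let $\Omega=\F^s\times\Sigma$ and $\Omega'=\F^s\times\Sigma'$. The \emph{graph} of $z$ is
\[
\Gamma_z=\{(\beta,\ip z\beta):\ \beta\in\F^s\}\subset\Omega.
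\]
We view vectors in $\reals^\Omega$ as signed measures. Let $\mu_z$ be the uniform probability on $\Gamma_z$, and define $\mu_u\in\reals^{\Omega'}$ in the same way. Let $\Pi_a:\reals^\Omega\to\reals^{\Omega'}$ be the pushforward under $(\beta,p)\mapsto(\beta,\pi_ap)$, so that $\Pi_a\mu_z=\mu_{\pi_az}$. Finally, for $g\in\Sigma^c$ and $\omega=(\beta,p)\in\Omega$, let $\chi_{c,g,\omega}$ be the law of
\[
(\beta+\tau,\ p+\ip g\tau),
\]
where $\tau$ is uniform in the coordinate subspace $\F^c\subset\F^s$.

\begin{lemma}\label{lem:alg}
These objects have the following properties.
\begin{enumerate}
\item[(1)] Let $a_0,\dots,a_r\in I$ be distinct and $u^0,\dots,u^r\in(\Sigma')^s$. The points $(\beta,p)$ with $\pi_{a_i}p=\ip{u^i}\beta$ for all $i$ lie in a single graph $\Gamma_z$.
\item[(2)] For all $z$ and $c$, we have $\mu_z=\sum_\omega\mu_z(\omega)\chi_{c,z_c,\omega}$.
\item[(3)] If $g\ne z_c$, then $\chi_{c,g,\omega}(\Gamma_z)\le1/q$ for every $\omega$.
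\end{enumerate}
\end{lemma}
\begin{proof}
If $\pi_{a_i}p=0$ for all $i$, then $p$, as a polynomial in $X$ over $\F(Y)$, has $r+1$ distinct roots, so $p=0$. Hence $p\mapsto(\pi_{a_0}p,\dots,\pi_{a_r}p)$ has a linear left inverse $\Phi$, and (1) holds with $z_j=\Phi(u_j^0,\dots,u_j^r)$.

For (2), the point $(\tau,\ip{z_c}\tau)$ belongs to the subspace $\Gamma_z$, so translation by it preserves $\mu_z$.

For (3), the random point lies in $\Gamma_z$ exactly when $\ip{z_c-g}\tau=p-\ip z\beta$. The left side is a nonzero linear function of $\tau$, so it takes any given value with probability at most $1/q$.
\end{proof}

We introduce three groups of real unknowns:
\[
x_a(u)\quad(a\in I,\ u\in(\Sigma')^s),\qquad
y_\lambda\in\reals^\Omega\quad(\lambda\in\Lambda),\qquad
f_{v,c}(g,\omega)\quad(g\in\mathcal P_{v,c},\ \omega\in\Omega).
\]
With $\bar y=\sum_\lambda y_\lambda$, we impose
\begin{align}
\Pi_a\bar y&=\sum_ux_a(u)\,\mu_u&&\mbox{for all }a\in I,\label{eq:E1}\\
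\sum_\lambda\nu_\lambda(v)\,y_\lambda&=\sum_{g,\omega}f_{v,c}(g,\omega)\,\chi_{c,g,\omega}&&\mbox{for all }v\in V\mbox{ and all }c.\label{eq:E2}
\end{align}
The number of these equations does not depend on $|\Lambda|$.

The unknowns $y$ and $f$ should contribute to the $\ell_1$ norm and be negligible in $\ell_2$. Splitting them into equal copies would take too many rows, so we compare the copies through a short incoherent matrix, due to \citet{DeV07}. Let $n'$ be the dimension of $(y,f)$, let $d'=\lceil\log_2n'\rceil$, and pick a prime $P\in[k^3d',2k^3d']$. Let the columns of $G\in\{0,1\}^{P^2\times n'}$ be the indicators of the graphs of $n'$ distinct polynomials of degree at most $d'$ over $\F_P$. The matrix $G^TG$ has diagonal entries $P$ and off-diagonal entries between $0$ and $d'$, so
\begin{equation}\label{eq:G}
G\zeta=0\quad\Longrightarrow\quad\|\zeta\|_\infty\le k^{-3}\|\zeta\|_1.
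\end{equation}

The actual variable is $\xi=(x,\zeta^1,\dots,\zeta^{k^3})$, with $\zeta^i\in\reals^{n'}$. We \emph{define} $y$ and $f$ by
\begin{equation}\label{eq:sub}
(\eps k\,y,\ s^{-w}f)=\sum_i\zeta^i,
\end{equation}
and substitute these expressions in~\eqref{eq:E1} and~\eqref{eq:E2}. Let $A_0$ be the matrix of the resulting equations, together with $G\zeta^i=G\zeta^1$ for all $i$. To obtain $A$, append $K$ new coordinates, constrained only to be equal to each other.

There are $kq^{(L+r)s}+k^3n'+K$ columns, where $n'\le2|\Lambda|U$ and $K\le k^3$. Since $L+r\le D$, there are at most $kU+U+k^3P^2+K$ rows. The entries are read directly from the equations, which gives the size and time bounds in Proposition~\ref{prop:red}.

\begin{proof}[Proof of Proposition~\ref{prop:red}(a)]
Suppose $z$ satisfies every system in the support of $\nu_\lambda$. Set
\[
x_a(\pi_az)=1\quad(a\in I),\qquad y_\lambda=\mu_z,\qquad f_{v,c}(z_c,\cdot)=\nu_\lambda(v)\mu_z\quad(\nu_\lambda(v)>0),
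\]
and let all other entries vanish. Equation~\eqref{eq:E1} holds since $\Pi_a\mu_z=\mu_{\pi_az}$, and~\eqref{eq:E2} follows from Lemma~\ref{lem:alg}(2). Take all the $\zeta^i$ in~\eqref{eq:sub} equal, and set the appended coordinates to zero. Since $\|y\|_1=1$ and $\|f\|_1\le s^w$, the total $\ell_1$ norm is at most $k+\eps k+1\le(1+2\eps)k$.
\end{proof}

\subsection{Bounding the radius}
Suppose now that the value is at most $\theta$, and let $A_0\xi=0$ with $\|\xi\|_1=k$. Our goal is to show that $\|\xi\|_2^2\le r+\eps$. By~\eqref{eq:sub},
\begin{equation}\label{eq:norms}
\|x\|_1\le k,\qquad\|\bar y\|_1\le\|y\|_1\le1/\eps\le k,\qquad\|f\|_1\le ks^w.
\end{equation}
We first show that $\bar y$ has almost no mass on any graph.

\begin{lemma}\label{lem:graph}
Every assignment $z$ satisfies $\|\bar y_{\Gamma_z}\|_1\le2k\theta$.
\end{lemma}
\begin{proof}
Let $y^v$ be the left side of~\eqref{eq:E2}, so that $\bar y=\sum_vy^v$. Let $V_z$ be the set of systems satisfied by $z$. Then
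\[
\sum_{v\in V_z}\|y^v\|_1\le\sum_\lambda\nu_\lambda(V_z)\|y_\lambda\|_1\le k\theta.
\]
For $v\notin V_z$, choose $c$ with $z_c\notin\mathcal P_{v,c}$. Every $g$ on the right side of~\eqref{eq:E2} differs from $z_c$, so Lemma~\ref{lem:alg}(3) gives $\|y^v_{\Gamma_z}\|_1\le\|f_{v,c}\|_1/q$. These terms sum to at most $ks^w/q\le k\theta$.
\end{proof}

For $h=(a,u)$, write $x_h=x_a(u)$. Let $H=\{h:|x_h|>k^{-2}\}$, so that $|H|\le k^3$. The next lemma gives a coarse bound for all of $H$ and a sharp one for its small subsets.

\begin{lemma}\label{lem:heavy}
If $H'\subset H$ has $j$ elements, then
\[
\sum_{h\in H'}|x_h|\le\frac r\eps+\frac1k
\qquad\mbox{and}\qquad
\sum_{h\in H'}|x_h|\le\min\{j,r\}+\frac{2rj(L+r)}{\eps k}+\frac1k.
\]
\end{lemma}
\begin{proof}
Let $B$ be the set of $\beta\in\F^s$ such that $\ip u\beta\ne\ip{u'}\beta$ whenever $(a,u)$ and $(a,u')$ are distinct elements of $H$. The complement of $B$ has density at most $k^6/q$. For $h=(a,u)\in H$, set
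\[
E_h=\{(\beta,p)\in\Omega:\ \beta\in B,\ \pi_ap=\ip u\beta\}.
\]
Equation~\eqref{eq:E1} gives
\[
\bar y(E_h)=\sum_{u'}x_a(u')\Prob_\beta\big[\beta\in B,\ \ip{u'}\beta=\ip u\beta\big].
\]
The probability is at least $1-k^6/q$ for $u'=u$, and at most $1/q$ otherwise. Hence
\begin{equation}\label{eq:read}
|\bar y(E_h)-x_h|\le k^7/q\le k^{-5}.
\end{equation}

Let $Z$ be the set of points that belong to at least $r+1$ of the sets $E_h$. By the definition of $B$, sets with the same index $a$ are disjoint. Lemma~\ref{lem:alg}(1) therefore shows that $Z$ is covered by at most $|H|^{r+1}$ graphs, and Lemma~\ref{lem:graph} gives
\begin{equation}\label{eq:Z}
\|\bar y_Z\|_1\le2k^{3r+4}\theta=2k^{-8}.
\end{equation}
Put $d=\min\{j,r\}$, let $[\,\cdot\,]_d$ denote truncation to $[-d,d]$, and define
\[
\psi=\Big[\sum_{h\in H'}\sgn(x_h)\mathbf 1_{E_h}\Big]_d.
\]
Truncation changes nothing outside $Z$, and changes the sum by at most $k^3$ on $Z$. From~\eqref{eq:read} and~\eqref{eq:Z},
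\begin{equation}\label{eq:psi}
\sum_{h\in H'}|x_h|\le\psi^T\bar y+k^{-2}+2k^{-5}\le\psi^T\bar y+\frac1k.
\end{equation}
Since $\psi^T\bar y\le r\|\bar y\|_1\le r/\eps$, this proves the first bound.

For the second bound, we approximate $\psi$ by functions that can be evaluated from a single table. For $b\in I$ and $h=(a,u)$, set
\[
E_h^b=\{(\beta,p):\ \beta\in B,\ (\pi_bp)(-a-b)=\ip u\beta(-a-b)\},\qquad
\psi_b=\Big[\sum_{h\in H'}\sgn(x_h)\mathbf 1_{E^b_h}\Big]_d.
\]
Fix $(\beta,p)$ with $\beta\in B$. By~\eqref{eq:meet}, this point is in $E_h^b$ exactly when the polynomial $\pi_ap-\ip u\beta$ vanishes at $-a-b$. It is in $E_h$ exactly when this polynomial is zero. The two indicators thus differ for fewer than $L+r$ values of $b$. When $\beta\notin B$, both vanish. It follows that
\[
\Big\|\psi-\frac1k\sum_{b\in I}\psi_b\Big\|_\infty\le\frac{2dj(L+r)}k.
\]
The function $\psi_b$ depends only on $(\beta,\pi_bp)$, so~\eqref{eq:E1} gives $\psi_b^T\bar y\le d\|\Pi_b\bar y\|_1\le d\|x_b\|_1$. Using~\eqref{eq:norms},
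\[
\psi^T\bar y\le\frac dk\|x\|_1+\frac{2dj(L+r)}k\|\bar y\|_1\le d+\frac{2rj(L+r)}{\eps k},
\]
and we conclude by~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}(b)]
Set
\[
M_0=\frac r\eps+1,\qquad J=\Big\lceil\frac{2M_0^2}\eps\Big\rceil,\qquad\delta=\frac{2rJ(L+r)}{\eps k}+\frac1k.
\]
Let $H_1$ index the $J$ entries of largest magnitude in $H$, or all of $H$ if $|H|\le J$. We apply the second bound in Lemma~\ref{lem:heavy} to singletons and to $H_1$. These entries have magnitude at most $1+\delta$ and total $\ell_1$ mass at most $r+\delta$, so their squares sum to at most $(1+\delta)(r+\delta)$.

By the first bound, the mass of $H$ is at most $M_0$. Each entry in $H\setminus H_1$ thus has magnitude at most $M_0/J$, and their squares sum to at most $M_0^2/J\le\eps/2$. The squares of the entries of $x$ outside $H$ sum to at most $k^{-2}\|x\|_1\le1/k$.

Let $\bar\zeta$ be the average of the $\zeta^i$. Then $\|\bar\zeta\|_1\le k^{-2}$ and $G(\zeta^i-\bar\zeta)=0$. By~\eqref{eq:G},
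\[
\|\zeta^i\|_\infty\le k^{-2}+k^{-3}(k+k^{-2})\le3k^{-2},
\]
hence $\sum_i\|\zeta^i\|_2^2\le3/k$. Altogether,
\[
\|\xi\|_2^2\le(1+\delta)(r+\delta)+\frac\eps2+\frac4k.
\]
Since $J$ does not depend on $k$, we can compute $k_0$ from $r,L,\eps$ so that, for $k\ge k_0$, the right side is at most $r+\eps$ and $K\ge1$. Then $R(A_0)^2\le(r+\eps)/k^2\le1/K$.

The appended block has radius $K^{-1/2}$. The section for $A$ is the convex hull of the sections for the two blocks, so $R(A)=K^{-1/2}$.
\end{proof}

\section{Complexity bounds}\label{s:comp}
We apply Proposition~\ref{prop:red} to satisfiability and then to the clique problem. Both applications use the following observation.

\begin{lemma}\label{lem:yes}
In case (a) of Proposition~\ref{prop:red}, every certifier returns $\hat S\le(1+2\eps)^2k$.
\end{lemma}
\begin{proof}
Let $\xi$ be the vector in (a). Under (D), we have $\hat S\le\|\xi\|_1^2/\|\xi\|_2^2\le(1+2\eps)^2k$. Under (R), let $T$ index $j=\lceil(1+2\eps)k/2\rceil\le k$ of the entries equal to one. The distinct vectors $\xi_T$ and $-\xi_{T^c}$ have the same image under $A$, and $\|\xi_{T^c}\|_1\le j=\|\xi_T\|_1$. Unique recovery fails for $\xi_T$, so $\hat S\le2j\le(1+2\eps)k+2\le(1+2\eps)^2k$.
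\end{proof}

\subsection{From formulas to mixtures}
A label will hold a fraction $1/(r+2)$ of the variables of a formula. To keep the number of rows small, it must interact with the other variables through a small family $V$. We obtain this family from the distributed proof method of \citet{ARW17}, which builds on a protocol of \citet{AW09}. We use the following version.

\begin{theorem}\label{th:MA}
For every $\eta>0$ there is a constant $\ell_0$ such that, for all large $M$, there is a polynomial time protocol of the following form. Alice and Bob each hold a subset of $\{1,\dots,M\}$. Alice receives a proof of $\lfloor\eta M\rfloor$ bits. The players then share $O(\log M)$ random bits, Bob sends $\ell_0$ bits, and Alice accepts or rejects. If the sets are disjoint, some proof is always accepted. Otherwise, every proof is accepted with probability at most $1/2$.
\end{theorem}
\begin{proof}
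This is the set disjointness protocol of \citet[\S3]{Rub18}. Its proof has $O(M\log T/T)$ bits and Bob's message has $O(T\log T)$ bits. Take $T$ to be a large constant.
\end{proof}

We reduce the error by walking on an expander. There are explicit regular graphs of constant degree on $\{0,1\}^{2i}$, $i\ge1$, for which a walk of $t$ steps from a uniform vertex stays inside any given set of density at most $1/2$ with probability at most $(3/4)^t$ \citep[Th.\,3.6 and \S8]{HLW06}.

\begin{lemma}\label{lem:sat}
Fix integers $r\ge0$ and $L,w,c_0\ge1$, and let $s=D(w+1)$. There is a $\gamma>0$ such that the following holds for large $N$, with $Q=2^{N/(r+2)}$. A $w$-CNF formula with $N$ variables and at most $c_0N$ clauses can be turned, in time $Q^{1+3/L}N^{O(1)}$, into a mixture with
\[
q^{Ls}=\Theta(Q),\qquad|\Lambda|\le Q^{1+1/L},\qquad|V|\le Q^{1/L},
\]
whose probabilities have bit length $O(N)$. Its value is $1$ if the formula is satisfiable, and at most $2^{-\gamma N}$ otherwise.
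\end{lemma}
\begin{proof}
Reserve $N_0=\lfloor N/(r+2)\rfloor$ variables, and write $\sigma$ for their truth values. Let $q=2^e$ with $e=\lceil(N-N_0)/(Ds)\rceil$. Split the other variables into $s$ blocks of at most $De$ bits, and read their values from the binary expansions of $z_1,\dots,z_s\in\Sigma$. Then $q^{Ds}=\Theta(Q^{r+1})$, so $q^{Ls}=\Theta(Q)$.

Assign each clause to a set $c$ containing all the blocks it involves. Among the clauses assigned to $c$, let $\mathcal A_c(\sigma)$ be those with no literal made true by $\sigma$, and let $\mathcal B_c(z_c)$ be those with no literal made true by $z$. The pair $(\sigma,z)$ satisfies the formula exactly when $\mathcal A_c(\sigma)$ and $\mathcal B_c(z_c)$ are disjoint for every $c$.

Apply Theorem~\ref{th:MA} with $M=c_0N$ and $\eta=1/(s^wc_0(r+2)L)$. A label consists of $\sigma$ and one proof for each $c$, so $|\Lambda|\le Q^{1+1/L}$.

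Pad the shared random strings to even length and identify them with the vertices of an expander. An element $v\in V$ consists of a walk $\rho_0,\dots,\rho_t$ and sets $W_{i,c}\subset\{0,1\}^{\ell_0}$, one for each $i$ and $c$. We put $g$ in $\mathcal P_{v,c}$ if, for every $i$, Bob's message on input $\mathcal B_c(g)$ and random string $\rho_i$ belongs to $W_{i,c}$. Then $|V|=N^{O(1)}2^{O(t)}$. This is at most $Q^{1/L}$ if $t=\lfloor\gamma_0N\rfloor$ with $\gamma_0>0$ small enough.

To draw $v$ from $\nu_\lambda$, choose a random walk. Let $W_{i,c}$ be the set of messages that Alice accepts on input $\mathcal A_c(\sigma)$, with random string $\rho_i$ and the proof for $c$ stored in $\lambda$. Enumerating all labels, systems and local assignments produces the mixture within the stated time.

If $(\sigma,z)$ satisfies the formula, the correct proofs give value $1$. Suppose the formula is unsatisfiable, and fix $z$ and $\lambda$. For some $c$ the two sets intersect, so the protocol for $c$ accepts at most half of the random strings. The assignment $z$ satisfies $v$ only if the whole walk stays among those strings, which has probability at most $(3/4)^t$.
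\end{proof}

\subsection{The optimal exponent}
We also need the sparsification lemma of \citet{IPZ01}. For all $w$ and $\eta>0$, there is a $c_0$ such that any $w$-CNF formula in $N$ variables can be written, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ such formulas with at most $c_0N$ clauses each.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $r=\lceil C^2\rceil-1$, so that $0\le r<C^2$. Suppose that a certifier has gain $C$ and exponent $\kappa<r+2$. We may assume $\kappa\ge1$. Choose an integer $1/\eps\ge4$ with
\begin{equation}\label{eq:gap}
\frac C{\sqrt{r+\eps}}>(1+2\eps)^2.
\end{equation}
The constant $L$ will be fixed below, independently of $w$ and $c_0$.

Given a $w$-CNF formula with at most $c_0N$ clauses, form the mixture of Lemma~\ref{lem:sat}. Take $k=2^{\lfloor\gamma'N\rfloor}$, with a rational $\gamma'>0$ so small that, for large $N$,
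\[
k^{3r+12}\le\min\{2^{\gamma N},\,q/s^w\}\qquad\mbox{and}\qquad k^9\le Q^{1/L}.
\]
This is possible because $q=2^{\Theta(N)}$. Proposition~\ref{prop:red} applies, with $U=s^w|V|q^{2s}=O(Q^{3/L})$. It produces a matrix with
\[
n=O(Q^{1+(r+5)/L}),\qquad m=O(Q^{4/L}),\qquad\ell=O(N).
\]

If the formula is satisfiable, Lemma~\ref{lem:yes} gives $\hat S\le(1+2\eps)^2k$. If it is not, then $S=K=2^{\Theta(N)}$, which exceeds $S_0(n)=2^{o(N)}$ for large $N$. By~\eqref{eq:gap}, the output is then $\hat S\ge C\sqrt K>(1+2\eps)^2k$. The certifier therefore decides the formula.

Building the matrix and running the certifier takes time $O(Q^{\kappa+c_1/L})$. Here $c_1$ depends only on $r$ and on the exponents in the certifier's running time, since factors polynomial in $N$ are $O(Q^{1/L})$. Fix $L$ with $\kappa+c_1/L<r+2$. The time is then $O(2^{(1-3\eta)N})$, for some $\eta>0$ independent of $w$ and $c_0$. Sparsification with this $\eta$ decides $w$-CNF satisfiability in time $O(2^{(1-\eta)N})$ for every $w$, contradicting SETH.
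\end{proof}

\subsection{Unbounded gains}
The hypothesis $\mathrm{FPT}\ne\mathrm W[1]$ is equivalent to the statement that no algorithm detects a clique of size $s$ in a graph with $N$ vertices in time $F(s)N^{O(1)}$, with $F$ computable \citep{DF95}. It suffices to show that the constant gains of Proposition~\ref{prop:alg} are all that polynomial time allows.

\begin{corollary}\label{cor:w1}
Let $\phi$ be a computable, nondecreasing and unbounded function from the positive integers to themselves. Unless $\mathrm{FPT}=\mathrm W[1]$, no polynomial time certifier satisfies $\hat S\ge\phi(\lfloor S\rfloor)\sqrt S$ for all sufficiently large $S$.
\end{corollary}
\begin{proof}
Suppose such a certifier exists. Given a graph and $s\ge2$, take $r=L=s$, $w=2$ and $\eps=1/4$. As $k$ grows, $\sqrt K/k$ has a positive limit. We can therefore compute from $s$ an integer $k\ge k_0$ such that the guarantee applies at $S=K$ and $\phi(K)\sqrt K>9k/4$.

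Let $q$ be the least power of two with $q^D\ge N$ and $q\ge s^2/\theta$, and identify the vertices with distinct elements of $\Sigma$. Use one label and one constraint system, which requires $z_i$ and $z_j$ to be adjacent vertices for all $i\ne j$. The value is $1$ if there is a clique of size $s$, and $0$ otherwise. By Proposition~\ref{prop:red} and Lemma~\ref{lem:yes}, the certifier distinguishes the two cases.

Finally, $q^D\le F_0(s)N$ for a computable $F_0$. Since $D=s(s+1)$, we have $q^{(L+r)s}\le q^{2D}$ and $U\le s^2q^{4D}$. The total running time is thus $F(s)N^{O(1)}$, with $F$ computable.
\end{proof}

\end{document}
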